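# A sharp threshold for strong stationarity in the sample-path solution of mathematical programs with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birbil, Gürkan, and Listeş analyzed the sample-path method for stochastic programs with complementarity constraints when functions and derivatives are estimated separately. To approximate strongly stationary points they assumed upper level strict complementarity. We determine how much error can be tolerated, in the worst case, without this assumption. Consider a strongly stationary point that satisfies their determinantal sign condition, with $N\ge2$ degenerate branches and regularity modulus $\alpha$. If the errors tend to zero and have local Lipschitz constant $\ell$, then strongly stationary approximations exist whenever $\alpha\ell<\tan(\pi/2N)$. For every $N\ge2$ we construct quadratic programs showing that this constant cannot be increased, even for M-stationarity. The tolerance can therefore be exponentially small in the number $m$ of complementarity pairs. This also happens for strongly convex programs whose condition number is a sufficiently large constant. For each $\eta>0$ we give a family of such programs, with an unbiased affine gradient estimator, whose sample-path system needs at least order $(4-\eta)^m$ observations to have an M-stationary solution with probability $2/3$.

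**Keywords:** complementarity constraints, sample-path methods, strong stationarity, strong regularity, lower bounds

## 1 Introduction

The data of a stochastic mathematical program with complementarity constraints (MPCC) are expectations or limits that must be estimated by simulation. A sample-path method inserts the estimates into the stationarity conditions and solves the resulting deterministic system. Birbil *et al.* (2004) justified this procedure in a setting with an unusual feature: the estimate of a derivative need not be the derivative of an estimate. This is natural in simulation. It means, however, that the approximating system need not come from any optimization problem.

Their Theorem 1 produces weakly stationary solutions under a determinantal sign condition. Weak stationarity allows feasible descent directions, so one would prefer strongly stationary solutions. Their Theorem 2 provides these under upper level strict complementarity (ULSC), which locally reduces the MPCC to one ordinary nonlinear program. We ask whether the determinantal condition alone is enough.

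Without ULSC the problem splits into $N$ branches. The determinantal condition makes each branch strongly regular, with Lipschitz modulus at most some $\alpha$. By the argument of Robinson (1980), each branch then tolerates small errors with Lipschitz constant $\ell<1/\alpha$. If the errors come from a perturbed program, one can select the branch with the best objective value. Otherwise there is no value to compare, and the solution of every branch may point toward another branch. Our results describe when this can occur.

- If $N\ge2$ and the determinantal condition holds, ULSC can be dropped for vanishing errors with $\alpha\ell<\tan(\pi/2N)$. Objective, constraints, and derivatives may all be estimated, and the point need not be a minimizer (Theorem 1).
- This constant is optimal for every pattern of degenerate rows. Just above it, smooth and uniformly convergent estimates may leave no M-stationary solution for any run length (Theorem 2). So in Theorem 1 of Birbil *et al.* (2004), weak stationarity cannot be replaced by M-stationarity.
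- An exponentially small error of rank two can have the same effect on a sparse, strongly convex quadratic program with bounded condition number (Theorem 3). This yields an exponential lower bound on the run length needed for exact solvability (Corollary 1).

Section 2 fixes notation and reviews earlier work. Section 3 contains the results, Section 4 discusses their scope, and Section 5 concludes. Two technical lemmas are proved in the appendices.

## 2 Background material and the approximating system

Let $f$, $g$, $h$, and $F_{ki}$ be twice continuously differentiable on an open subset of $\mathbb R^{n_0}$. The limit problem is

$$
\min f(z)\quad\text{s.t.}\quad \min\{F_{k1}(z),\dots,F_{kl_k}(z)\}=0\ \ (k=1,\dots,m),\qquad g(z)\le0,\qquad h(z)=0 .
$$

Rows of unequal length can be padded with the constant $1$. Write $w=(z,\Gamma,\lambda,\mu)$ and

$$
L(w)=f(z)-F(z)\Gamma+g(z)\lambda+h(z)\mu,\qquad H=\nabla_wL=(\nabla_zL,-F,g,h).
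$$

All norms are Euclidean or the associated operator norms.

A run of length $n$ gives estimates $F^n,g^n,h^n$ of the constraints and separate estimates $a^n,b^n,c^n,d^n$ of $\nabla f,\nabla g,\nabla h,\nabla F$. Put

$$
dL^n=a^n-d^n\Gamma+b^n\lambda+c^n\mu,\qquad H^n=(dL^n,-F^n,g^n,h^n),\qquad e_n=H^n-H .
$$

We call $e_n$ the *error*. The approximating system is

$$
\begin{gathered}
dL^n(w)=0,\qquad \min_iF^n_{ki}(z)=0,\qquad F^n_{ki}(z)\Gamma_{ki}=0\quad\text{for all }k,i,\\
h^n(z)=0,\qquad g^n(z)\le0,\qquad\lambda\ge0,\qquad g^n(z)\lambda=0 .
\end{gathered}\tag{1}
$$

Its solutions are called *weakly stationary*. A solution is *strongly stationary* if $\Gamma$ is nonnegative in every row in which $F^n(z)$ has at least two zeros. It is *M-stationary* if each row of $\Gamma$ is nonnegative or has at most one nonzero entry. Strong stationarity implies M-stationarity. The same terms apply to the limit problem, with $H$ in place of $H^n$.

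Fix a strongly stationary point $\bar w$ of the limit problem. Let $G_j$, $j\in A$, be those components of $(-F,g,h)$ that vanish at $\bar z$. Let $P\subseteq A$ consist of the components of $h$, the constraints with nonzero multiplier, and the entries of $F$ that are the only active entry in their row.

A row is *degenerate* if it has at least two active entries and all its multipliers vanish. A set $I$ with $P\subseteq I\subseteq A$ is *admissible* if it meets every degenerate row. A *branch* is a minimal admissible set. The number of branches is

$$
N=\prod_{k\text{ degenerate}}\#\{i:F_{ki}(\bar z)=0\}.
$$

ULSC requires nonzero multipliers at all active entries of rows with two or more active entries, and so it forces $N=1$.

For admissible $I$ define

$$
M_I=\begin{pmatrix}\nabla^2_{zz}L(\bar w)&\nabla G_I(\bar z)^\top\\ \nabla G_I(\bar z)&0\end{pmatrix}.
$$

After changing the signs of some rows, the determinantal condition in Theorem 1 of Birbil *et al.* (2004) reads as follows.

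**(D)** *The numbers $(-1)^{|I|}\det M_I$, for $I$ admissible, are nonzero and have the same sign.*

Under (D) we define the *regularity modulus* $\alpha=\max\{\|M_I^{-1}\|:I\text{ admissible}\}$.

Most stability results for MPCCs concern perturbations that are again programs. Scheel and Scholtes (2000) treat smooth parametric families, and Jongen *et al.* (2012) characterize strong stability of C-stationary points. Nurkanović (2026) obtains strongly stationary points of quadratic subproblems without ULSC, under second-order sufficient conditions. Gfrerer and Klatte (2016) allow nongradient maps in their upper Lipschitz and Hölder estimates, and they prove existence of local minimizers for perturbed programs. Pang and Fukushima (2005) show that games with complementarity constraints may have no equilibrium. For a single strongly regular generalized equation, the tolerance to Lipschitz perturbations is the reciprocal of the modulus (Dontchev *et al.* (2003)). We know of no earlier existence threshold for strongly stationary solutions of (1) when $N\ge2$.

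## 3 Strongly stationary solutions without strict complementarity

### 3.1 Existence below the threshold

Assume (D), and put $M=M_A$ and $W=\mathbb R^{n_0}\times\mathbb R^A$. For admissible $I$, let $K_I$ be the cone of nonnegative vectors in $W$ supported on the coordinates $A\setminus I$. Given $r\in W$, the linearized problem for $I$ is to find $u,s\in W$ with

$$
Mu+s=r,\qquad s\in K_I,\qquad u_j\ge0,\quad u_js_j=0\quad(j\in A\setminus I).\tag{2}
$$

Here $u$ is the displacement from $\bar w$, and $s$ contains the slacks. The next lemma is proved in Appendix 1.

**Lemma 1** *Problem (2) has exactly one solution $(u,s)$. The vector $s$ is the unique maximizer in*

$$
V_I(r)=\max_{s\in K_I}\tfrac12\langle r-s,M^{-1}(r-s)\rangle .
$$

*The map $S_I:r\mapsto u$ is $\alpha$-Lipschitz, vanishes at $0$, and equals $\nabla V_I$.*

We also use the discrete Wirtinger inequality (Fan *et al.* (1955)). If $k\ge2$ and the vectors $u^t$, $t\in\mathbb Z/k$, sum to zero, then

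$$
\sum_t\|u^{t+1}+u^t\|^2\le\cot^2(\pi/k)\sum_t\|u^{t+1}-u^t\|^2.\tag{3}
$$

This follows from Parseval's identity, since $|\zeta+1|\le\cot(\pi/k)\,|\zeta-1|$ for every $k$th root of unity $\zeta\ne1$.

**Proposition 1** *Let $N\ge2$ and let $R:W\to W$ be $\ell$-Lipschitz.*

*a) If $\alpha\ell<1$, then for each branch $I$ there is exactly one pair $(u^I,s^I)$ that solves (2) with $r=R(u^I)$. It satisfies $\|u^I\|\le\alpha\|R(0)\|/(1-\alpha\ell)$.*

*b) If $\alpha\ell<\tan(\pi/2N)$, then there is a branch $I$ for which no degenerate row contains indices $j\in I$ and $j'\notin I$ with $u^I_j<0$ and $s^I_{j'}=0$.*

**Proof.** Part a) is the contraction principle applied to $S_I\circ R$. It applies in case b) as well, because $\tan(\pi/2N)\le1$.

Suppose that every branch $I$ has a pair $j,j'$ as in b). Choose one, and set $J=I\cup\{j'\}$ and $I'=J\setminus\{j\}$. Then $I'$ is a branch. Write

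$$
u=u^I,\qquad u'=u^{I'},\qquad r=R(u),\qquad r'=R(u').
$$

Since $u_j<0\le u'_j$, we have $u\ne u'$.

Because $s^I_{j'}=0$, the pair $(u,s^I)$ also solves (2) for $J$. Hence $V_J(r)=V_I(r)$ and $\nabla V_J(r)=u$. Moreover $K_J\subseteq K_{I'}$, so $V_J\le V_{I'}$ everywhere. Both functions have $\alpha$-Lipschitz gradients. Thus, for every $\hat r$,

$$
\begin{aligned}
V_I(r)+\langle u,\hat r-r\rangle-\tfrac\alpha2\|\hat r-r\|^2
&\le V_J(\hat r)\le V_{I'}(\hat r)\\
&\le V_{I'}(r')+\langle u',\hat r-r'\rangle+\tfrac\alpha2\|\hat r-r'\|^2 .
\end{aligned}
$$

As in the interpolation inequality of Wells (1973), take $\hat r=\frac12(r+r')-\frac1{2\alpha}(u'-u)$. This gives

$$
V_{I'}(r')-V_I(r)\ \ge\ \tfrac12\langle u+u',r'-r\rangle+\tfrac1{4\alpha}\|u'-u\|^2-\tfrac\alpha4\|r'-r\|^2.\tag{4}
$$

The map $I\mapsto I'$ has a cycle of some length $k$ with $2\le k\le N$. Denote the points along it by $u^t$ and $r^t$, and let $U^2=\sum_t\|u^{t+1}-u^t\|^2>0$. Then $\sum_t\|r^{t+1}-r^t\|^2\le\ell^2U^2$.

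Sum (4) around the cycle. The left-hand sides cancel. The sum of the inner products does not change when the mean of the $u^t$ is subtracted from each $u^t$. So (3) and the Cauchy–Schwarz inequality yield

$$
0\ge\Big(-\frac\ell2\cot\frac\pi k+\frac1{4\alpha}-\frac{\alpha\ell^2}4\Big)U^2 .
$$

Therefore $(\alpha\ell)^2+2\alpha\ell\cot(\pi/N)\ge1$. The positive root of $x^2+2x\cot(\pi/N)=1$ is $\tan(\pi/2N)$, and we have a contradiction. ∎

The first theorem transfers this global statement to the nonlinear system (1).

**Theorem 1** *Let $\bar w$ be a strongly stationary point satisfying (D), with $N\ge2$. Let $\ell\ge0$ satisfy*

$$
\alpha\ell<\tan\frac{\pi}{2N},
$$

*and let $C>\alpha/(1-\alpha\ell)$. Assume that, with probability one:*

*1) $e_n(\bar w)\to0$;*

*2) there is a neighborhood of $\bar w$ on which $e_n$ is $\ell$-Lipschitz for all large $n$.*

*Then, with probability one, for all large $n$ the system (1) has a strongly stationary solution $w_n$ with $\|w_n-\bar w\|\le C\|e_n(\bar w)\|$.*

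**Proof.** Fix a sample path on which 1) and 2) hold. Set the multipliers of the inactive constraints to zero, and delete the corresponding components of $H$ and $H^n$. This increases neither the norm nor the Lipschitz constant of the error. Now $H(\bar w)=0$ and $\nabla H(\bar w)=M$. Define

$$
R_n(u)=Mu-H^n(\bar w+u)=\big(Mu-H(\bar w+u)\big)-e_n(\bar w+u).
$$

Choose $\ell'>\ell$ with $\alpha\ell'<\tan(\pi/2N)$ and $\alpha/(1-\alpha\ell')\le C$. There is a closed ball $B\subset W$ about $0$ with the following properties for all large $n$:

- $R_n$ is $\ell'$-Lipschitz on $B$;
- the estimates of the deleted constraints are strictly satisfied on $\bar w+B$;
- the nonzero multipliers of $\bar w$ keep their signs on $\bar w+B$.

Apply Proposition 1 to the composition of $R_n$ with the projection onto $B$. Let $(u,s)$ be the solution on a branch $I$ supplied by part b). Part a) gives $\|u\|\le C\|e_n(\bar w)\|$, so $u\in B$ for large $n$. With $w_n=\bar w+u$, equation (2) becomes $H^n(w_n)=-s$.

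The multipliers of $\bar w$ vanish outside $P$. So (2) gives nonnegativity and complementarity for all multipliers of $w_n$ outside $I$. The components of $g$ in $I$ belong to $P$ and have positive multipliers. Every row of $F$ meets $I$. Hence $w_n$ solves (1).

Consider a row in which $F^n(z_n)$ has at least two zeros. It has at least two active entries at $\bar z$. If the row is not degenerate, its indices in $I$ belong to $P$, and their multipliers are positive because $\bar w$ is strongly stationary. If it is degenerate, the multiplier of its one index in $I$ is nonnegative by part b). Thus $w_n$ is strongly stationary. ∎

### 3.2 A folding chain

To attain the threshold we need branch solutions that form a regular polygon. We generate one by the repeated rotations and reflections that Ben-Tal and Nemirovski (2001) used to approximate the second-order cone. Each step is imposed through a weighted squared residual, a device also used by Fearnley *et al.* (2023). The main task is to show that this creates no unwanted stationary points.

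Identify $\mathbb R^2$ with $\mathbb C$, with inner product $\langle p,q\rangle=\operatorname{Re}(\bar pq)$. For $j=1,\dots,m$ take real variables $\rho_j,x_j,y_j$, subject only to

$$
\min\{x_j,y_j\}=0.\tag{5}
$$

Put

$$
p_j=\rho_j+\mathrm i(x_j-y_j),\qquad p_j^+=\rho_j+\mathrm i(x_j+y_j),\qquad\omega_j=e^{-\mathrm i\pi/2^j}.
$$

Under (5), $p_j^+$ is $p_j$ folded into the upper half-plane. Given weights $\tau_j>0$ and a number $\delta\ge0$, set $p_{m+1}=\delta$ and

$$
\Phi_\delta=\sum_{j=1}^m\frac{|p_{j+1}-\omega_jp_j^+|^2}{2\tau_j},\qquad T_j=\tau_j+\dots+\tau_m,\qquad T_{m+1}=0.
$$

The difference $\nabla\Phi_\delta-\nabla\Phi_0$ is $\delta$ times a constant vector.

The next lemma shows that the chain can balance only a very small tangential force.

**Lemma 2** *Let $\delta>0$, $q\in\mathbb C$, and $\beta=\pi/2^m$. At every M-stationary point of $\Phi_\delta+\langle q,p_1\rangle$ under (5), the number $v=p_1+T_1q$ satisfies $|v|=\delta$ and*

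$$
\sin\beta\,\operatorname{Re}\frac qv+\cos\beta\,\Big|\operatorname{Im}\frac qv\Big|\le\frac{\sin\beta}{\tau_m}.\tag{6}
$$

**Proof.** Define

$$
q_1=q,\qquad q_{j+1}=(p_{j+1}-\omega_jp_j^+)/\tau_j,\qquad q_j^+=\bar\omega_jq_{j+1}.
$$

The partial derivatives of the objective with respect to $\rho_j,x_j,y_j$ are

$$
\operatorname{Re}(q_j-q_j^+),\qquad\operatorname{Im}q_j-\operatorname{Im}q_j^+,\qquad-\operatorname{Im}q_j-\operatorname{Im}q_j^+ .
$$

The first vanishes, and the other two are the multipliers of $x_j$ and $y_j$. M-stationarity leaves three cases.

(a) $y_j=0$ and the multiplier of $x_j$ vanishes. Then $(p_j,q_j)=(p_j^+,q_j^+)$.

(b) $x_j=0$ and the multiplier of $y_j$ vanishes. Then $(p_j,q_j)$ is the complex conjugate of $(p_j^+,q_j^+)$.

(c) $x_j=y_j=0$ and both multipliers are positive. Then $p_j^+$ is real and $\operatorname{Im}q_j^+<0$.

Let $v_j=p_j+T_jq_j$. We prove by backward induction that

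$$
v_j=\delta e^{\mathrm i\varphi_j}\qquad\text{with}\qquad|\varphi_j|\le\pi/2^{j-1}-\beta .
$$

For $j=m+1$ take $\varphi_{m+1}=0$. If the claim holds for $j+1$, then

$$
p_j^++T_jq_j^+=\bar\omega_jv_{j+1}=\delta e^{\mathrm i\varphi_j^+},\qquad\varphi_j^+=\varphi_{j+1}+\frac\pi{2^j}\in\Big[\beta,\frac\pi{2^{j-1}}-\beta\Big].\tag{7}
$$

This number has positive imaginary part, which excludes (c). The claim follows with $\varphi_j=\varphi_j^+$ in case (a) and $\varphi_j=-\varphi_j^+$ in case (b). In particular $|v|=\delta$.

Let $\zeta_j=q_j/v_j$ and $\zeta=\zeta_{m+1}$. Then $\zeta_j=\zeta_{j+1}$ in case (a) and $\zeta_j=\bar\zeta_{j+1}$ in case (b). So $q/v$ equals $\zeta$ or $\bar\zeta$. By (7) and feasibility,

$$
\operatorname{Im}\big(e^{\mathrm i\varphi_j^+}(1-T_j\zeta_{j+1})\big)=\operatorname{Im}p_j^+/\delta\ge0 .\tag{8}
$$

Since $\varphi_m^+=\beta$, taking $j=m$ gives

$$
\sin\beta\operatorname{Re}\zeta+\cos\beta\operatorname{Im}\zeta\le\sin\beta/\tau_m.
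$$

It remains to obtain the same bound with the opposite sign of $\operatorname{Im}\zeta$. If (a) holds at all indices greater than $j$, then $\varphi_j^+=\pi/2^{j-1}-\beta$. Thus, if (a) holds at all indices greater than $1$, then $\varphi_1^+=\pi-\beta$ and $\zeta_2=\zeta$, and we take $j=1$. Otherwise, let $j+1\ge2$ be the largest index at which (b) holds. Then $\varphi_{j+1}=\beta-\pi/2^j$, so $\varphi_j^+=\beta$ and $\zeta_{j+1}=\bar\zeta$. In both situations (8) gives

$$
\sin\beta\operatorname{Re}\zeta-\cos\beta\operatorname{Im}\zeta\le\sin\beta/T_j\le\sin\beta/\tau_m .
$$

This proves (6). ∎

### 3.3 Sharpness of the threshold

The following lemma controls the modulus of our examples. It is proved in Appendix 2.

**Lemma 3** *Let $\Phi(\xi)$ be a quadratic form and let $p=p(\xi)\in\mathbb C$ be linear. Consider an MPCC in the variables $p_0\in\mathbb C$ and $\xi$, with objective*

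$$
f(p_0,\xi)=\Phi(\xi)-\tfrac12|p_0-p|^2,\tag{9}
$$

*whose constraint functions are linearly independent linear forms in $\xi$. Take $\bar w=0$. Suppose that, for every admissible $I$, the form $\Phi$ is positive definite on $Y_I=\{\xi:G_I(\xi)=0\}$ and satisfies $\Phi\ge|p|^2/4$ there.*

*Then (D) holds. It continues to hold if we substitute $\xi=\xi'/\gamma$ and divide the constraints by $\gamma>0$, and the resulting moduli satisfy $\limsup_{\gamma\downarrow0}\alpha\le1$.*

The second theorem says that the constant of Theorem 1 is optimal, whatever the sizes of the degenerate rows.

**Theorem 2** *Let $l_1,\dots,l_m\ge2$, $N=l_1\cdots l_m$, and $\eta>\tan(\pi/2N)$. There are an MPCC with quadratic objective, linear constraint functions, and row lengths $l_1,\dots,l_m$, and a sequence of nonrandom $C^\infty$ estimates, such that:*

*1) $\bar w=0$ is strongly stationary, satisfies (D), and has $N$ branches;*

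*2) the estimates converge uniformly, and every $e_n$ is $\ell$-Lipschitz, where $\alpha\ell<\eta$;*

*3) for no $n$ does (1) have an M-stationary solution.*

*If all $l_k=2$, the program can be taken to have $3m+2$ variables and no constraints other than (5), up to scaling, with $\nabla f$ the only estimated quantity.*

**Proof.** Put $\beta=\pi/N$ and $\delta=1/n$. Choose $\ell$ with $\tan(\beta/2)<\ell<\eta$, and with $\ell<1$ if $N\ge3$. Let $\psi=2\arctan\ell$. Then

$$
e^{\mathrm i\psi}=\frac{1+\mathrm i\ell}{1-\mathrm i\ell},\qquad\beta<\psi<\pi .
$$

Take a bounded smooth function $\chi$ on $[0,\infty)$ with $0\le\chi'\le1$ and $\chi(t)=t$ for $t\le1$. Define $\Pi_\delta(p)=\delta\chi(|p|/\delta)\,p/|p|$, with $\Pi_\delta(0)=0$. This map is smooth, $1$-Lipschitz, and uniformly $O(\delta)$. It is the identity on $|p|\le\delta$.

Both constructions below have the form (9). In both, the error is the sum of $\delta$ times a constant vector and the term $\mathrm i\ell\,\Pi_\delta(p_0)$ in the $p_0$ component of the gradient. The rescaling of Lemma 3 preserves this form, and hence the Lipschitz constant $\ell$. It also maps solutions to solutions of the same kind. For small $\gamma$ it gives $\alpha\ell<\eta$, and also $\alpha\ell<1$ if $N\ge3$. It is therefore enough to check the hypotheses of Lemma 3 and property 3) in the unscaled variables.

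*Rows of length two.* Use the folding chain with $T_1=2$, and put $\Phi=\Phi_0$ and $p=p_1$. Choose $\tau_m$ so close to $2$ that

$$
\sin\beta+\sin(\psi-\beta)>2\sin\beta/\tau_m.\tag{10}
$$

For $m=1$ we have $\tau_m=2$, and (10) holds.

On $Y_I$ every product $x_jy_j$ vanishes, so $|p_j^+|^2=|p_j|^2=\rho_j^2+x_j^2+y_j^2$. The triangle and Cauchy–Schwarz inequalities, with $p_{m+1}=0$, give

$$
|p_j|\le\sum_{k\ge j}|p_{k+1}-\omega_kp_k^+|\le(2T_j\Phi_0)^{1/2}.
$$

Thus Lemma 3 applies.

Let $a^n$ be the gradient of $\Phi_\delta-\frac12|p_0-p_1|^2$, with $\mathrm i\ell\,\Pi_\delta(p_0)$ added to its $p_0$ component. Suppose that (1) has an M-stationary solution, and let $q=\mathrm i\ell\,\Pi_\delta(p_0)$ at that solution. The equation for $p_0$ reads $p_0-p_1=q$. The remaining variables are then M-stationary for $\Phi_\delta+\langle q,p_1\rangle$.

By Lemma 2, $v=p_1+2q=p_0+q$ has modulus $\delta$. Since $q$ is orthogonal to $p_0$, we get $|p_0|\le\delta$, and so $q=\mathrm i\ell p_0$. Therefore

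$$
\frac{2q}v=\frac{2\mathrm i\ell}{1+\mathrm i\ell}=1-\cos\psi+\mathrm i\sin\psi .
$$

Substituting this into (6) contradicts (10).

*Arbitrary rows, $N\ge3$.* A *selection* consists of one position from each row. Order the selections cyclically as $\sigma_t$, $t\in\mathbb Z/N$, so that consecutive ones differ in exactly one row. To do this, list the selections for the first $m-1$ rows in reflected Gray order. Run through this list with position $1$ in the last row, and return through it in a zigzag using positions $2,\dots,l_m$.

Fix a small $\varepsilon>0$ and put $v_t=e^{-2\mathrm i\beta t}$. Define arrays $X^t$ and $\Gamma^t$, of the same shape as $F$, by

$$
X^t=\begin{cases}0&\text{on }\sigma_t\cup\sigma_{t+1},\\ \varepsilon&\text{elsewhere},\end{cases}
\qquad
\Gamma^t=\begin{cases}-2/\varepsilon&\text{on }\sigma_t,\\ 1&\text{on }\sigma_{t+1}\setminus\sigma_t,\\ 0&\text{elsewhere}.\end{cases}
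$$

The variables are $\xi=(p,X,y)$, where $p\in\mathbb C$, $X$ is such an array, and $y\in\mathbb R^N$. Set

$$
\begin{gathered}
\Phi=\tfrac14|p|^2+\tfrac12\|X\|^2+\tfrac12\|y\|^2,\qquad F=X,\\
g_t=-\tfrac12\langle e^{\mathrm i\psi}v_t,p\rangle+\langle\Gamma^t-X^t,X\rangle-\varepsilon y_t\qquad(t\in\mathbb Z/N).
\end{gathered}
$$

The hypotheses of Lemma 3 hold, and the branches at the origin are the selections.

Let $\lambda^t$ be the $t$th unit vector of $\mathbb R^N$, and let $\xi^t=(v_t,X^t,\varepsilon\lambda^t)$. Estimate $g_t$ by $g_t^n=g_t-\delta g_t(\xi^t)$. Estimate $\nabla f$ by adding $\mathrm i\ell\,\Pi_\delta(p_0)$ to its $p_0$ component. All other estimates are exact. We claim that

$$
(p_0,\xi,\Gamma,\lambda)=\delta\Big(\frac{v_t}{1-\mathrm i\ell},\ \xi^t,\ \Gamma^t,\ \lambda^t\Big)\tag{11}
$$

solves (1).

Here $|p_0|\le\delta$ and $p_0-p=\mathrm i\ell p_0$, which is the equation for $p_0$. The equation for $p$ holds because $\frac12p+(p_0-p)=\frac\delta2e^{\mathrm i\psi}v_t$. The equations for $X$ and $y$ are immediate, as are the conditions on $F$ and the equality $g_t^n=0$.

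It remains to show that $g_t(\xi^s)<g_t(\xi^t)$ whenever $s\ne t$. We have

$$
g_t(\xi^s)-g_t(\xi^t)=\tfrac12\langle e^{\mathrm i\psi}v_t,v_t-v_s\rangle+\langle\Gamma^t,X^s\rangle+O(\varepsilon^2).
$$

If $s=t-1$, the first term equals $-\sin\beta\sin(\psi-\beta)<0$. The second is at most $\varepsilon$, because $X^{t-1}$ vanishes on $\sigma_t$. If $s\notin\{t-1,t\}$, then $\sigma_t\not\subseteq\sigma_s\cup\sigma_{s+1}$, since that union contains only two selections. The second term is then at most $-2+\varepsilon$, and the first is at most $1$. The claim follows for small $\varepsilon$.

The data are quadratic and linear, so $H(w)=Mw$. Thus the solutions of (2) for the branch $\sigma_t$ with $r=-e_n(u)$ are precisely the solutions of (1) with $X=0$ on $\sigma_t$ and $\Gamma\ge0$ off $\sigma_t$. The point (11) is such a solution. By Proposition 1 a), applied after rescaling, it is the only one.

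Every M-stationary solution of (1) is of this type for some $t$. Indeed, in each row select the position with a negative multiplier if there is one, and any zero of $X$ otherwise. But (11) is not M-stationary, since one row of $\Gamma^t$ has entries of both signs. ∎

### 3.4 Well-conditioned convex programs and the length of the run

The stationary points in Theorem 2 are saddle points, and the data are badly scaled. Neither feature is needed for an exponential loss. Fix $\theta\in(1/\sqrt2,1)$, and for $m\ge2$ put

$$
\varepsilon_*=4(2\theta^2)^{1-m}.
$$

**Theorem 3** *There are a quadratic form $f$ on $\mathbb R^{3m}$, a vector $d_0$ with $\|d_0\|\le\sqrt2$, and a skew-symmetric matrix $E$ of rank two and norm $\sqrt2$, with the following properties under the constraints (5).*

*1) The Hessian of $f$ is block tridiagonal with $3\times3$ blocks, and its spectrum lies in $[(1-\theta)^2,(1+\theta)^2]$.*

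*2) The origin is the unique minimizer. It satisfies (D) with $N=2^m$, and $\alpha$ is bounded in terms of $\theta$ alone.*

*3) If the constraints are exact and $a^n(z)=\nabla f(z)+\delta d_0+\varepsilon Ez$, where*

$$
\delta>0,\qquad\varepsilon_*<|\varepsilon|<(1-\theta^2)^2/\varepsilon_*,
$$

*then (1) has no M-stationary solution.*

For example, $\theta=0.9$ gives condition number at most $361$ and $\varepsilon_*=4\cdot1.62^{\,1-m}$.

**Proof.** Take the folding chain with $\tau_j=\theta^{2(j-1)}$. Use as variables $z_j=(\hat\rho_j,\hat x_j,\hat y_j)=\theta^{1-j}(\rho_j,x_j,y_j)$, which leaves (5) unchanged in form. With $\hat p_j$ and $\hat p_j^+$ defined accordingly, and $\hat p_{m+1}=0$,

$$
2\Phi_0=\sum_j|\omega_j\hat p_j^+-\theta\hat p_{j+1}|^2 .
$$

Bounding each cross term by $\theta(|\hat p_j^+|^2+|\hat p_{j+1}|^2)$ gives

$$
(1-\theta)\sum_j\big(|\hat p_j^+|^2-\theta|\hat p_j|^2\big)\le2\Phi_0\le(1+\theta)\sum_j\big(|\hat p_j^+|^2+\theta|\hat p_j|^2\big).
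$$

Now $|\hat p_j^+|^2=\|z_j\|^2+2\hat x_j\hat y_j$ and $|\hat p_j|^2=\|z_j\|^2-2\hat x_j\hat y_j$. Hence

$$
f=\Phi_0-(1-\theta^2)\sum_j\hat x_j\hat y_j
$$

satisfies $(1-\theta)^2\|z\|^2\le2f\le(1+\theta)^2\|z\|^2$. This proves 1).

The constraint functions are coordinates, so $(-1)^{|I|}\det M_I$ is a principal minor of the Hessian and is positive. A linear system with matrix $M_I$ is solved by reading off the coordinates in $I$, inverting the complementary principal submatrix of the Hessian, and then reading off the multipliers. By 1), each step is bounded in terms of $\theta$. This proves 2).

Let $\beta=\pi/2^m$. Let $d_0$ have last block $-(\cos\beta,\sin\beta,\sin\beta)$ and zeros elsewhere. Then $\nabla\Phi_0+\delta d_0=\nabla\Phi_{\delta\theta^{m-1}}$ in the variables $z$. Let $Ez$ have first block $(\hat y_1-\hat x_1,\hat\rho_1,-\hat\rho_1)$ and zeros elsewhere. Then $\varepsilon Ez$ is the gradient of $\langle q,p_1\rangle$, with $q$ held fixed at the value $\mathrm i\varepsilon p_1$.

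The products $\hat x_j\hat y_j$ do not affect M-stationarity. At a feasible point, their gradients change only the multiplier of a zero entry whose partner is positive. So an M-stationary solution of (1) would satisfy Lemma 2 with $q=\mathrm i\varepsilon p_1$, and therefore with

$$
\frac qv=\frac{\mathrm i\varepsilon}{1+\mathrm i\varepsilon T_1}=\frac{\varepsilon^2T_1+\mathrm i\varepsilon}{1+\varepsilon^2T_1^2}.
$$

The real part is nonnegative, and $\tan\beta\le4\beta/\pi$ because $\beta\le\pi/4$. Thus (6) implies

$$
\frac12\min\Big\{|\varepsilon|,\frac1{T_1^2|\varepsilon|}\Big\}\le\frac{|\varepsilon|}{1+\varepsilon^2T_1^2}\le\frac{\tan\beta}{\tau_m}\le\frac{\varepsilon_*}2 .
$$

Since $T_1\le1/(1-\theta^2)$, this contradicts the assumed range of $\varepsilon$. ∎

**Corollary 1** *In Theorem 3, let $a^n$ be the average of the $n$ unbiased observations $\nabla f(z)+\delta_id_0+\varepsilon_iEz$, where all $\delta_i$ and $\varepsilon_i$ are independent standard normal variables.*

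*1) With probability one, (1) has a strongly stationary solution for all large $n$. For each $n$, the probability that it has none is at most $C_\theta4^m/n$, where $C_\theta$ depends only on $\theta$.*

*2) For each $n$, the probability that (1) has no M-stationary solution is at least*

$$
\frac12-\frac{\varepsilon_*}2\big(\sqrt n+(1-\theta^2)^{-2}\big).
$$

*In particular, for large $m$, success with probability $2/3$ requires $n\ge c_\theta(4\theta^4)^m$, where $c_\theta>0$.*

**Proof.** Let $\bar\delta$ and $\bar\varepsilon$ be the sample means. The data are quadratic and linear, and the error is globally $\sqrt2|\bar\varepsilon|$-Lipschitz. So Proposition 1 b), with $R=-e_n$, gives a strongly stationary solution whenever $\sqrt2\,\alpha|\bar\varepsilon|<\tan(\pi/2^{m+1})$. Part 1) follows from the strong law of large numbers and Chebyshev's inequality.

The event $\bar\delta>0$ has probability $1/2$ and is independent of $\bar\varepsilon$. Moreover, for $t>0$ we have $\Pr(|\bar\varepsilon|\le t)\le t\sqrt n$ and $\Pr(|\bar\varepsilon|\ge t)\le1/t$. Part 2) now follows from Theorem 3. ∎

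Taking $\theta$ close to $1$ brings the base $4\theta^4$ arbitrarily close to $4$.

## 4 Discussion

Birbil *et al.* (2004) work with two levels of assumptions. Their Theorems 1 and 2 require only continuous convergence of the estimates, while their Theorem 4 requires convergence of one further derivative. For weak stationarity, both levels give existence. For strong stationarity they differ. The examples of our Theorem 2 satisfy every hypothesis of their Theorem 1. On the other hand, suppose that the estimates are differentiable, and that they and their derivatives converge continuously at $\bar z$. Then assumptions 1) and 2) of our Theorem 1 hold for every $\ell>0$. In that case (D) suffices without ULSC, even if the estimated derivatives are not gradients.

For $N=1$ the expression $\tan(\pi/2N)$ is infinite, and indeed no Lipschitz bound is needed. If the estimates are continuous and converge continuously, then for large $n$ the map $S_P\circ R_n$ sends a fixed small ball into itself. Brouwer's theorem gives a fixed point, and the last two paragraphs of the proof of Theorem 1 apply to it. For $N=2$ the threshold is $1$, the classical value for a single strongly regular equation. For $m$ degenerate pairs it is asymptotic to $\pi/2^{m+1}$.

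The obstruction in Theorem 3 comes from the asymmetry of the error. Suppose that $\varepsilon E$ is replaced by any symmetric matrix of norm less than $(1-\theta)^2$. Then (1) describes a program with a strongly convex objective and linearly independent constraint gradients, and its global minimizer is strongly stationary. For symmetric linear errors, the tolerance is thus independent of $m$.

Three limitations should be noted. The threshold is optimal over all programs with a given pattern of degenerate rows, and an individual program may tolerate more. Theorem 3 does not identify the best exponential base for a given condition number, and it does not cover condition numbers close to $1$. Corollary 1 concerns exact solutions of (1), so it does not bound the cost of methods that accept a residual or symmetrize the estimator.

## 5 Summary and conclusions

Under the determinantal sign condition, ULSC can be replaced by a bound on the Lipschitz constant of the vanishing estimation error. With $N\ge2$ degenerate branches, the bound is $\alpha\ell<\tan(\pi/2N)$. No larger constant is valid, even for M-stationarity. The resulting exponential dependence on the number of complementarity pairs also occurs for sparse, strongly convex programs with bounded condition number. For these programs, strongly stationary sample-path solutions eventually exist with probability one, but obtaining them reliably can require an exponentially long run.

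## Appendix 1: The linearized branch problems

**Proof of Lemma 1.** If $J\subseteq A\setminus I$, then $A\setminus J$ is admissible. Jacobi's identity for complementary minors and (D) give

$$
\det\big((-M^{-1})_{JJ}\big)=(-1)^{|J|}\frac{\det M_{A\setminus J}}{\det M}>0 .
$$

This is the passage from determinantal signs to positive principal minors made in Appendix 1 of Birbil *et al.* (2004). Since $M$ is symmetric, the block of $-M^{-1}$ indexed by $A\setminus I$ is positive definite.

The function maximized in $V_I(r)$ is therefore strongly concave on $K_I$. It has a unique maximizer $s$, which depends continuously on $r$ and vanishes for $r=0$. With $u=M^{-1}(r-s)$, its necessary and sufficient optimality conditions are exactly (2). Danskin's theorem gives $\nabla V_I(r)=u$.

Finally, the set $I^*=\{j\in A:s_j=0\}$ contains $I$ and is admissible. The components of $u$ in $A\setminus I^*$ vanish. The others are obtained by applying $M_{I^*}^{-1}$ to the corresponding components of $r$. So $S_I$ is a continuous selection from finitely many linear maps of norm at most $\alpha$. It is piecewise affine along every segment, and hence $\alpha$-Lipschitz. ∎

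## Appendix 2: Normalization of the examples

**Proof of Lemma 3.** Choose a basis in which the functions $G_j$, $j\in I$, are coordinates. This shows that $(-1)^{|I|}\det M_I$ has the sign of the determinant of the Hessian of $f$ on $\mathbb C\times Y_I$. In the variables $(p_0-p,\xi)$, that Hessian is the direct sum of the negative identity on $\mathbb R^2$ and a positive definite matrix. Its determinant is positive, so (D) holds.

The $(p_0,p_0)$ block of $M_I^{-1}$ sends $r\in\mathbb C$ to the $p_0$ component of the stationary point of $f-\langle r,p_0\rangle$ on $\mathbb C\times Y_I$. At this point $p_0=p-r$, and $\xi$ minimizes $\Phi-\langle r,p\rangle$ on $Y_I$. Thus $p=Br$ for a symmetric $2\times2$ matrix $B$, and

$$
\langle r,Br\rangle=2\Phi(\xi)\ge\tfrac12|Br|^2 .
$$

The eigenvalues of $B$ therefore lie in $[0,2]$, and the block $B-\mathrm{Id}$ has norm at most $1$.

The rescaling replaces $M_I$ by $D^{-1}M_ID^{-1}$, where $D$ is diagonal with entries $1$ in the two $p_0$ coordinates and $\gamma$ in all others. This preserves the signs of the determinants. As $\gamma\downarrow0$, the inverse $DM_I^{-1}D$ converges to its $(p_0,p_0)$ block padded with zeros. There are finitely many admissible sets, so $\limsup\alpha\le1$. ∎
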